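\documentclass[12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{frontmatter}
\title{Spurious Certainty of Wide Bayesian Neural Networks in Unidentifiable Conditional Independence Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bivariate conditional independence mixture models are typically unidentifiable. Matchev and Shyamsundar, who fit such models with independent classifier networks (InClass nets), asked whether a Bayesian neural network would reflect this ambiguity in its uncertainties. We show that in the wide limit it does not. For a class of Gaussian process priors that includes infinitely wide ReLU networks of any depth and input dimension, we compute the leading term of the log marginal likelihood locally on the set of observationally equivalent mixtures. The term grows as a power of the sample size, with an explicit coefficient that varies over the set. As a result, for any number of components, the posterior concentrates on a subset of measure zero. This is contrary to the finite-dimensional theory of partial identification, in which the posterior tends to the conditional prior. Under further conditions suited to high-dimensional variates, the limit is generically a single mixture. For two components and variates of unequal dimension we find it in closed form: one classifier is stretched to the full range $[0,1]$, however uninformative the true classifier is, and credible intervals for the weights shrink to a generally incorrect value.
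\end{abstract}
\end{frontmatter}

\tableofcontents

\section{Introduction}

\subsection{Unidentifiable Conditional Independence Mixture Models}

A bivariate conditional independence mixture model (CIMM) with $C\geq2$ components describes two possibly high-dimensional variates $x$ and $y$ by the density
\begin{equation}\label{eq:cimm}
 \P(x,y)=\sum_{i=1}^C w_i\,f^{(i)}_x(x)\,f^{(i)}_y(y)\,.
\end{equation}
Following \cite{MS}, we call a choice of the weights $w_i$ and the densities $f^{(i)}_t$, $t\in\{x,y\}$, an \emph{instance}. With three or more variates, linearly independent components can be recovered from the joint density \cite{AMR}. With two variates this fails in general \cite{HZ}. Ref.~\cite{MS} gives a necessary condition and a sufficient condition for a bivariate instance to be identifiable. Both require regions of the sample space where one component overwhelms others, and both fail when the densities are continuous and positive on compact sample spaces. The instances that share a given $\P$ then form a continuum, called the \emph{identified set}.

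\subsection{Bayesian Uncertainties Without Identifiability}

The InClass nets technique \cite{MS} fits \eqref{eq:cimm} with one classifier network per variate. To attach uncertainties to the fit, its authors propose wide Bayesian neural networks, whose outputs are Gaussian processes \cite{Neal,Hanin}. They leave open whether the resulting posterior accounts for the freedom within the identified set \cite[Section~6.1]{MS}. The question matters because a user who lacks labels cannot easily check the identifiability conditions, and must rely on the error bars for a warning.

Finite-dimensional theory suggests that the warning will be given. There the posterior converges to the prior conditioned on the identified set \cite{Poirier,Gustafson,MoonS}. Credible sets depend on the prior, but they do not shrink along the unidentified directions.

We prove that Gaussian process priors behave in the opposite way. The reason is an Occam factor. A sample of size $n$ constrains about $n^\kappa$ modes of the prior, for some $0<\kappa<1$. Each of these modes multiplies the marginal likelihood by a factor that depends on how sensitive $\P$ is to the network outputs. Equivalent instances have the same $\P$ but different sensitivities. Their posterior odds therefore grow or decay like $\exp(\mathrm{const}\cdot n^\kappa)$, although no amount of data can distinguish between them.

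Theorem~\ref{th:ldp} gives the exact constant. Theorem~\ref{th:collapse} shows that the posterior abandons almost all of the identified set, and Theorem~\ref{th:two} locates the limit for two components.

\subsection{Other Related Work}

The dependence of partially identified posteriors on the prior has motivated robust Bayesian methods \cite{GK} and methods based on the posterior of the identified quantities alone \cite{KT,TW}. The closest precedent for our result is the observation of Florens and Simoni \cite{FS} that an infinite-dimensional prior can make an unidentified parameter a function of the identified ones, almost surely under that prior. In a related spirit, independent high-dimensional priors can be dogmatic about selection bias \cite{Linero}, and marginal likelihoods have been used to choose between observationally equivalent causal directions \cite{Dhir}. Here we fix the true distribution and determine which instance the posterior selects.

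Occam factors are classical in finite dimensions \cite{MacKay,CB}, and take the form of log determinants in Gaussian process regression \cite{SKF}. For nonlinear models, the contraction theory of van der Vaart and van Zanten \cite{VZ} gives the order of the log marginal likelihood. The order is the same throughout the identified set, so our question turns on the leading constant. We obtain it without any restriction of the type ``smoothness exceeds half the dimension'', which would exclude ReLU networks with high-dimensional inputs.

\section{Bayesian InClass Nets}

\subsection{Likelihood}

Let $\Omega_t$, for $t\in\{x,y\}$, be a compact connected Riemannian manifold without boundary, of dimension $d_t\geq1$. The main example is the sphere of normalized network inputs. Densities are taken with respect to volume. The data $\X_j=(x_j,y_j)$, $j=1,\dots,n$, are sampled independently from a density $\P^\ast$ of the form \eqref{eq:cimm}. We assume throughout that the true weights $w^\ast_i$ are positive, and that for each $t$ the true component densities are smooth, positive and linearly independent. The marginals are denoted by $\P^\ast_t$. The true classifiers $\alpha_t$ have entries $\alpha^{(i)}_t=w^\ast_if^{\ast(i)}_t/\P^\ast_t$.

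An InClass net consists of logits $z_t:\Omega_t\to\mathbb{R}^C$, with outputs $\beta_t=\mathrm{softmax}(z_t)$. We use the likelihood constructed in \cite{MS}, with the marginals treated as known:
\begin{equation}\label{eq:lik}
 \P_\beta(x,y)=\P^\ast_x(x)\,\P^\ast_y(y)\,
 \frac{\sum_i\beta^{(i)}_x(x)\,\beta^{(i)}_y(y)/\tilde w_i}{\sum_i\tilde w_i}\,,
 \qquad
 \varphi^{(i)}_t=\int\beta^{(i)}_t\,\P^\ast_t\,,\quad
 \tilde w_i=\sqrt{\varphi^{(i)}_x\varphi^{(i)}_y}\,.
\end{equation}
This is the instance with $w_i=\tilde w_i/\sum_k\tilde w_k$ and $f^{(i)}_t=\P^\ast_t\beta^{(i)}_t/\varphi^{(i)}_t$. Let $\mathcal B$ be the space of all pairs $\beta=(\beta_x,\beta_y)$ of measurable simplex-valued functions whose pseudo weights $\varphi^{(i)}_t$ are positive. We equip it with the distance $\|\beta-\beta'\|^2=\sum_t\int|\beta_t-\beta'_t|^2\,\P^\ast_t$.

\subsection{Priors}

Let $\phi_k$ be orthonormal eigenfunctions of the Laplacian on $\Omega_t$, with eigenvalues $-\omega_k^2$. Under the prior $\Pi$ the $2C$ logits are independent, and each logit of variate $t$ is distributed as
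\begin{equation}\label{eq:prior}
 \sqrt{\nu_t(t)}\,\sum_k\sqrt{\lambda_k}\,\zeta_k\,\phi_k(t)\,,\qquad
 \lambda_k>0\,,\quad\lambda_k\sim\omega_k^{-d_t-2s_t}\,.
\end{equation}
Here the $\zeta_k$ are independent standard normal variables, $s_t>0$ is the smoothness, and the \emph{amplitude} $\nu_t$ is a smooth positive function, usually a constant. We define
\begin{equation}
 \kappa_t=\frac{d_t}{d_t+2s_t}\,,\qquad\kappa=\max(\kappa_x,\kappa_y)\,.
\end{equation}

All Mat\'ern priors have this form. So does the infinite-width limit of a fully connected ReLU network on the sphere $S^d$, with at least one hidden layer and with centered Gaussian weights and biases of positive variance. Its covariance is a function $k$ of the inner product of the inputs, obtained by composing arc-cosine kernels with affine maps. The biases make all Taylor coefficients of $k$ at $0$ positive, so $\lambda_k>0$. They also make $k$ smooth on $[-1,1)$, while the leading singular term of $k(1-r)$ is a positive multiple of $r^{3/2}$. By \cite[Theorem~1]{BB}, the eigenvalue on harmonics of degree $\ell$ is then asymptotic to a constant times $\ell^{-d-3}$. Hence
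\begin{equation}
 s_t=3/2\,,\qquad\kappa_t=d_t/(d_t+3)\qquad\text{for wide ReLU networks of any depth.}
\end{equation}

For $\E\subset\mathcal B$, the posterior probability is $\Pi_n(\E)=Z_n(\E)/Z_n(\mathcal B)$, where
\begin{equation}
 Z_n(\E)=\int_{\beta\in\E}d\Pi(z)\,\prod_{j=1}^n\frac{\P_\beta(\X_j)}{\P^\ast(\X_j)}\,.
\end{equation}

\subsection{The Identified Set}\label{sec:identified}

The identified set is $\I=\{\theta\in\mathcal B:\P_\theta=\P^\ast\}$. Lemma~\ref{lem:stable} below shows that $\I$ is compact, that each $\theta\in\I$ is the pair of classifiers of the instance it represents, and that its component densities are linear combinations of the true ones. For an invertible $C\times C$ matrix $A$, let
\begin{equation}\label{eq:ab}
 a(x)=A\,\alpha_x(x)\,,\qquad b(y)=A^{-\top}\diag(w^\ast)^{-1}\alpha_y(y)\,,\qquad\text{so that}\quad
 a^\top b=\frac{\P^\ast}{\P^\ast_x\P^\ast_y}\,.
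\end{equation}
If $a,b\geq0$, then $f^{(i)}_x\propto a_i\P^\ast_x$ and $f^{(i)}_y\propto b_i\P^\ast_y$ define an element of $\I$. By linear independence every element arises in this way, from a matrix that is unique up to positive rescalings of its rows.

Let $\I^\circ\subset\I$ consist of the instances with everywhere positive classifiers. These come from an open set of matrices containing the identity, so $\I$ has dimension $C(C-1)$. We call a subset of $\I$ \emph{negligible} if the matrices that produce it have Lebesgue measure zero. The set $\I\setminus\I^\circ$ is negligible, since it requires a row of $A$ or of $A^{-\top}$ to lie on the boundary of a fixed convex cone.

\section{Asymptotics of the Posterior}

\subsection{The Occam Functional}

For $\theta\in\I$, let $\rho(x,y)$ be the aggregate classifier, i.e., the vector of class probabilities given both variates. Its entries are $\rho^{(i)}=a_ib_i/a^\top b$. Let
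\begin{equation}
 \Sigma_x(x)=\Cov_{\P^\ast}[\,\rho\mid x\,]\,,\qquad\Sigma_y(y)=\Cov_{\P^\ast}[\,\rho\mid y\,]\,.
\end{equation}
These $C\times C$ matrices measure how much the other variate adds to our knowledge of the class. We define the \emph{Occam functional}
\begin{equation}\label{eq:F}
 F(\theta)=\frac{\pi(1-\kappa)}{2\sin\pi\kappa}\sum_{t:\,\kappa_t=\kappa}\frac{V_{d_t}}{(2\pi)^{d_t}}
 \int_{\Omega_t}dt\,\big[\nu_t(t)\,\P^\ast_t(t)\big]^\kappa\,\tr\big[\Sigma_t(t)^\kappa\big]\,,
\end{equation}
where $V_d$ is the volume of the unit ball in $\mathbb R^d$. It is continuous on $\I$.

Classifiers that vanish somewhere require infinite logits. The cost of approximating them turns out to be of lower order when
\begin{equation}\label{eq:rough}
 s_t+\frac{d_t}{2}<\frac{2\kappa}{1-\kappa}\,,\qquad t\in\{x,y\}\,.
\end{equation}
For ReLU networks, \eqref{eq:rough} simply says that $\max(d_x,d_y)\geq10$. We set $\J=\I$ if \eqref{eq:rough} holds or if $C=2$, and $\J=\I^\circ$ otherwise.

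\subsection{Main Results}

Below, ``with high probability'' means with $\P^\ast$-probability tending to $1$ as $n\to\infty$. The proofs are given in \ref{app:ldp} and \ref{app:collapse}.

\begin{theorem}\label{th:ldp}
\textbf{(Large deviations on the identified set)} Let $\E\subset\mathcal B$ be a closed set that meets $\I$, and let $\OO\subset\mathcal B$ be an open set that meets $\J$. For every $\eta>0$, with high probability,
\begin{equation}
 n^{-\kappa}\log Z_n(\E)\leq-\min_{\E\cap\I}F+\eta\,,\qquad
 n^{-\kappa}\log Z_n(\OO)\geq-\inf_{\OO\cap\J}F-\eta\,.
\end{equation}
If a closed set $\E$ does not meet $\I$, then $n^{-\kappa}\log Z_n(\E)\to-\infty$ in probability.\hfill\openbox
\end{theorem}

Let $F_\ast=\inf_\J F$ and $\I_\ast=\{\theta\in\I:F(\theta)\leq F_\ast\}$. When $\J=\I$, this is the set of minimizers of $F$.

\begin{theorem}\label{th:collapse}
\textbf{(Spurious certainty)} Let $C\geq2$, and name the variates so that $\kappa_x=\kappa$.
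\begin{enumerate}
 \item[(a)] For every open set $\OO\supset\I_\ast$ there is a $c>0$ such that $\Pi_n(\OO)\geq1-\exp(-cn^\kappa)$ with high probability.
 \item[(b)] The compact set $\I_\ast$ is negligible.
 \item[(c)] Suppose either that $C=2$, or that \eqref{eq:rough} holds, $\kappa\neq1/2$, and $\alpha_x(\Omega_x)$ has nonempty interior in the simplex. Then $\I_\ast$ is a single instance, up to permutations of the components, for all amplitudes $\nu_x$ in a dense $G_\delta$ subset of $C^\infty(\Omega_x;(0,\infty))$.\hfill\openbox
\end{enumerate}
\end{theorem}

Any element of $\I$ could have generated the data. By (a) and (b), almost every one of them has a fixed neighborhood whose posterior probability tends to zero. In the situation of (c), the posterior converges to a point, just as it would if the model were identifiable.

\section{Two Component Case}\label{sec:two}

For $C=2$, put $u=\alpha^{(1)}_x-w^\ast_1$ and $v=(\alpha^{(1)}_y-w^\ast_1)/(w^\ast_1w^\ast_2)$, so that $\P^\ast=\P^\ast_x\P^\ast_y\,(1+uv)$. Every $\theta\in\I$ gives such a factorization, in which $u$ and $v$ are rescaled by reciprocal constants. Up to exchanging the components, $\I$ is therefore the two-parameter family of \cite{HZ}, which we write as
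\begin{equation}\label{eq:pq}
 w_1=\frac{q}{p+q}\,,\qquad\theta^{(1)}_x=\frac{q+u}{p+q}\,,\qquad\theta^{(1)}_y=\frac{q\,(1+pv)}{p+q}\,.
\end{equation}
Non-negativity restricts $(p,q)$ to the rectangle
\begin{equation}\label{eq:rect}
 \max u\leq p\leq-1/\min v\,,\qquad-\min u\leq q\leq1/\max v\,.
\end{equation}
Its interior is $\I^\circ$, and it contains the true instance $(p,q)=(w^\ast_2,w^\ast_1)$.

\begin{theorem}\label{th:two}
\textbf{(Location of the limit)} Let $C=2$, and let $\underline\alpha$ and $\overline\alpha$ be the minimum and maximum of $\alpha^{(1)}_x$.
\begin{enumerate}
 \item[(a)] If $\kappa_x>\kappa_y$, then for all amplitudes $\I_\ast$ is, up to permutation, the single instance with
 \begin{equation}\label{eq:stretch}
  \theta^{(1)}_x=\frac{\alpha^{(1)}_x-\underline\alpha}{\overline\alpha-\underline\alpha}\,,\qquad
  w_1=\frac{w^\ast_1-\underline\alpha}{\overline\alpha-\underline\alpha}\,.
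 \end{equation}
 \item[(b)] If $\kappa_x=\kappa_y<1/2$, then $\I_\ast$ consists of corners of the rectangle \eqref{eq:rect}.\hfill\openbox
\end{enumerate}
\end{theorem}

In both cases the posterior excludes the true instance. For ReLU networks, case (a) applies whenever $d_x>d_y$. The limit \eqref{eq:stretch} satisfies the sufficient condition of \cite{MS} in the variate $x$. In effect, the prior imposes an identifying assumption that the user never made.

As an example, take uniform marginals on $S^2$ and $S^1$, equal weights, and
\begin{equation}
 \alpha^{(1)}_x=0.4+0.3\,x_1^2\,,\qquad\alpha^{(1)}_y=0.5+0.25\,y_1\,,
\end{equation}
where $x_1$ and $y_1$ are Cartesian coordinates. By \eqref{eq:pq} and \eqref{eq:rect}, the data are compatible with every $w_1\in[1/11,\,5/6]$. The posterior of a wide ReLU InClass net converges to the weights $(1/3,2/3)$ and the classifier $x_1^2$. It thus reports near certainty about the class at inputs where the true odds are $60{:}40$. Equal-tailed credible intervals of any fixed level for $\min(w_1,w_2)$ shrink to $1/3$, and their coverage tends to zero.

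\section{Discussion}

\subsection{Recovering the Identified Set}

The posterior does learn the observable density, and this can be used to restore the missing uncertainty. Let $H$ be the Hellinger distance, and choose $r_n\to0$ with $r_n\,n^{(1-\kappa)/2}\to\infty$. Given one posterior draw $\beta$, report the set
\begin{equation}
 \{\beta'\in\mathcal B:H(\P_{\beta'},\P_\beta)\leq r_n\}\,,
\end{equation}
in the manner of the level set estimators of \cite{CHT}. By \eqref{eq:local} and Theorem~\ref{th:ldp}, $H(\P_\beta,\P^\ast)=O(n^{(\kappa-1)/2})$ with probability tending to $1$. The reported set then contains all of $\I$. By Lemma~\ref{lem:stable}, it also converges to $\I$ in Hausdorff distance.

\subsection{Networks of Finite Width}

The concentration on $\I_\ast$ persists for finite ReLU networks whose widths grow fast enough with $n$. Let $Z^{(m)}_n$ correspond to width $m$, and fix $n$. The prior on the logits converges weakly in the space of continuous functions \cite{Hanin}, and the likelihood is continuous and non-negative. Hence $\liminf_mZ^{(m)}_n(\OO)\geq Z_n(\OO)$ for every open $\OO$. Since $Z^{(m)}_n(\mathcal B)$ and $Z_n(\mathcal B)$ both have expectation $1$, the former converges to the latter in $L^1$. It follows that for each open $\OO\supset\I_\ast$ there are thresholds $m_n$ such that the posterior probability of $\OO$ tends to $1$ along any sequence of widths exceeding $m_n$.

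\subsection{Limitations}

Our results are asymptotic in $n$ at fixed dimension, and we do not quantify the thresholds $m_n$. We have not treated estimated marginals, hyperparameters learned from the data, or weights shared between the two networks. Outside the cases covered by Theorems \ref{th:collapse}(c) and \ref{th:two}, we show that $\I_\ast$ is negligible but do not show that it is finite.

\section{Summary}

We have answered in the negative, for the wide networks proposed in \cite{MS}, the question of whether Bayesian InClass nets capture the unidentifiability of a CIMM.
\begin{itemize}
 \item On the identified set, the log marginal likelihood is $-n^\kappa F$ to leading order, with $F$ given by \eqref{eq:F}.
 \item For every number of components, every dimension and every prior smoothness, the posterior concentrates on a negligible part of the identified set.
 \item For two components with unequal exponents $\kappa_t$, the limit is the overconfident instance \eqref{eq:stretch}.
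\end{itemize}
A narrow posterior from such a network is therefore no evidence that the mixture is identifiable.

\appendix

\section{Proof of Theorem \ref{th:ldp}}\label{app:ldp}

Put $M=n^\kappa$ and $\epsilon=n^{(\kappa-1)/2}$, so that $n\epsilon^2=M$. We write $\|\cdot\|_2$ for the norm of $L^2(\P^\ast)$ and $E$ for expectation. Positive constants $c$ may change from line to line, and depend only on $\P^\ast$ and the prior. The standard facts on Gaussian measures that we use can be found in \cite{Bogachev}.

The reproducing kernel Hilbert space $\mathbb H$ of the prior is a product of Sobolev spaces of orders $s_t+d_t/2$, with an equivalent norm. Let $\mathbb H_1$ be its unit ball, and let $N$ denote covering numbers in the sup norm. The entropy bound for Sobolev balls \cite{ET} and the resulting small ball bound \cite{LL} state that, for $0<r\leq1$,
\begin{equation}\label{eq:entropy}
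 \log N(r,\mathbb H_1)\leq c\,r^{-2\kappa}\,,\qquad
 -\log\Pi(\|z\|_\infty\leq r)\leq c\,r^{-2\kappa/(1-\kappa)}\,.
\end{equation}

\subsection{Properties of the model}

\begin{lemma}\label{lem:stable}
If $\P_{\beta_n}\to\P^\ast$ in $L^1$, then a subsequence of $\beta_n$ converges to some $\theta\in\I$. The limit has $\varphi_x=\varphi_y=w$, and its component densities lie in the span of the true ones.
\end{lemma}

\begin{proof}
Let $w_n$ and $f^{(i)}_{t,n}$ describe the instance $\P_{\beta_n}$. The matrices $U_{t,n}$ with entries $\int f^{(i)}_{t,n}f^{\ast(k)}_t$ are bounded. Pass to a subsequence along which they, the weights and the pseudo weights all converge. Integrating $\P_{\beta_n}$ against $f^{\ast(k)}_xf^{\ast(l)}_y$ gives the matrix $U_{x,n}^\top\diag(w_n)U_{y,n}$. Its limit is the product of two Gram matrices and $\diag(w^\ast)$, and is invertible. So the limit of each of the three factors is invertible.

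Integrating $\P_{\beta_n}$ against $f^{\ast(l)}_y$ alone now shows that each $f^{(i)}_{x,n}$ converges in $L^1$ to a density $f^{(i)}_x$ in the span of the true ones. The limits are linearly independent, and the same holds for $y$. In the limit we have $\sum_i\varphi^{(i)}_tf^{(i)}_t=\P^\ast_t=\sum_iw_if^{(i)}_t$, so $\varphi_t=w$. The bounded functions $\beta^{(i)}_{t,n}=\varphi^{(i)}_{t,n}f^{(i)}_{t,n}/\P^\ast_t$ therefore converge to $w_if^{(i)}_t/\P^\ast_t$.
\end{proof}

In particular $\I$ is compact, its elements are smooth, and the pseudo weights are bounded below in a neighborhood of $\I$.

Let $\Delta_\beta=\P_\beta/\P^\ast-1$. We write $\Delta_z$ and $\P_z$ when $\beta=\mathrm{softmax}(z)$. For a bounded $h=(h_x,h_y)$, let $\beta^h$ be the pair of classifiers with entries proportional to $\beta^{(i)}_t\exp(h^{(i)}_t)$. Let $D_\beta h$ be the derivative of $\Delta_{\beta^{rh}}$ at $r=0$. Both $\Delta_\beta$ and $D_\beta h$ have mean zero under $\P^\ast$. From \eqref{eq:lik},
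\begin{equation}\label{eq:loglip}
 \|\log\P_z-\log\P_{z'}\|_\infty\leq8\,\|z-z'\|_\infty\,.
\end{equation}
The ratio $\P_\beta/(\P^\ast_x\P^\ast_y)$ is a smooth function of $\beta_x(x)$, $\beta_y(y)$ and the pseudo weights. Hence, for $\beta,\beta'$ near $\I$ and $\|h\|_\infty\leq1$,
\begin{equation}\label{eq:smooth}
\begin{gathered}
 \|\Delta_\beta-\Delta_{\beta'}\|_\infty\leq c\|\beta-\beta'\|_\infty\,,\qquad
 \|D_\beta h\|_\infty\leq c\|h\|_\infty\,,\\
 \|\Delta_{\beta^h}-\Delta_\beta-D_\beta h\|_\infty\leq c\|h\|_\infty^2\,,\qquad
 \|D_\beta h-D_{\beta'}h\|_2\leq c\|\beta-\beta'\|\,\|h\|_\infty\,.
\end{gathered}
\end{equation}
The first bound also shows that $\Delta_\beta$ is uniformly bounded near $\I$.

\subsection{The linearized Gaussian model}

Fix $\theta\in\I$ and write $D=D_\theta$. Choose an orthonormal basis $\chi_k$ of $\mathbb H$ for which the $D\chi_k$ are orthogonal in $L^2(\P^\ast)$. Put $\mu_k=\|D\chi_k\|_2^2$ and $\sigma_k^2=n\mu_k$.

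\begin{lemma}\label{lem:weyl}
As $n\to\infty$, we have $\sum_k\sigma_k^2/(1+\sigma_k^2)=O(M)$ and
\begin{equation}
 \frac12\sum_k\left[\log(1+\sigma_k^2)-\frac{\sigma_k^2}{1+\sigma_k^2}\right]=\big(F(\theta)+o(1)\big)\,M\,.
\end{equation}
\end{lemma}

\begin{proof}
We use the Weyl law of Birman and Solomyak \cite{BS}; see \cite[Eq.~(1.6)]{Ponge}. Consider a non-negative classical pseudodifferential operator of order $-m$ on a closed $d$-manifold, with principal symbol $|\xi|^{-m}J(t)$ for a matrix function $J$. Then the number of its eigenvalues above $\lambda$, multiplied by $\lambda^{d/m}$, tends to $(2\pi)^{-d}V_d\int\tr J^{d/m}$ as $\lambda\to0$.

Differentiating \eqref{eq:lik} gives
\begin{equation}
 Dh=(\rho-\theta_x)^\top h_x+(\rho-\theta_y)^\top h_y+\text{(an operator of finite rank applied to $h$)}\,,
\end{equation}
where the last term comes from the pseudo weights. We have $E[\rho\mid t]=\theta_t$, and the cross term between $x$ and $y$ has a smooth kernel. So on $L^2$ of the volume measures, $D^\ast D$ is multiplication by $\P^\ast_t\Sigma_t$ plus a compact operator.

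Let $K_0=\bigoplus_t(1-\nabla^2)^{-s_t-d_t/2}$. By \eqref{eq:prior}, the $\mu_k$ are the eigenvalues of $K_0^{1/2}(J+T)K_0^{1/2}$, where $J$ is multiplication by $\nu_t\P^\ast_t\Sigma_t$ and $T$ is compact. The eigenvalues of $K_0$ are $O(k^{-1/\kappa})$, so the singular values of $K_0^{1/2}TK_0^{1/2}$ are $o(k^{-1/\kappa})$. By Ky Fan's inequality this term does not affect the leading asymptotics. The Weyl law thus shows that $\lambda^\kappa\,\#\{k:\mu_k>\lambda\}$ tends to the sum over $t$ in \eqref{eq:F}.

For $g(r)=\log(1+r)-r/(1+r)$ we have $\sum_kg(n\mu_k)=\int_0^\infty g'(r)\,\#\{k:\mu_k>r/n\}\,dr$. The second claim follows from dominated convergence and
\[
 \int_0^\infty\frac{r^{1-\kappa}}{(1+r)^2}\,dr=\frac{\pi(1-\kappa)}{\sin\pi\kappa}\,.
\]
The first claim follows in the same way with $g(r)=r/(1+r)$.
\end{proof}

Let $W$ be Gaussian white noise on $L^2(\P^\ast)$, so that $W(g)$ is centered with variance $\|g\|_2^2$. Under the prior $z=\sum_k\zeta_k\chi_k$, and $\sqrt n\,W(Dz)=\sum_k\sigma_k\zeta_kW_k$ with independent standard normal $W_k$. For a set $\E$ of logits and $\Xi\in L^2(\P^\ast)$, define
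\begin{equation}
 G(\E,\Xi)=\int_\E d\Pi(z)\,\exp\Big(\sqrt n\,W(Dz)-\frac n2\|Dz+\Xi\|_2^2\Big)\,.
\end{equation}
Let $\Xi_k$ be the coordinate of $\sqrt n\,\Xi$ along the direction of $D\chi_k$. Integrating over each $\zeta_k$ gives
\begin{equation}\label{eq:G}
 \log G(\mathrm{all},\Xi)=\frac12\sum_k\left[\frac{\sigma_k^2\,(W_k-\Xi_k)^2}{1+\sigma_k^2}-\log(1+\sigma_k^2)\right]-\frac n2\|\Xi\|_2^2\,.
\end{equation}
Since $\sum_k\Xi_k^2\leq n\|\Xi\|_2^2$, Lemma~\ref{lem:weyl} shows that for all $\E$ and $\Xi$,
\begin{equation}\label{eq:Gmean}
 E\log G(\E,\Xi)\leq E\log G(\mathrm{all},0)=-\big(F(\theta)+o(1)\big)\,M\,.
\end{equation}

\subsection{Concentration and Gaussian comparison}

The next lemma adapts arguments that are familiar from the study of spin glasses \cite{CH}.

\begin{lemma}\label{lem:cavity}
Let $Q$ be a nonzero finite measure on an index set, and let $f_z(\X)$ be jointly measurable with $|f_z|\leq B$. Put $Y=\log\int dQ(z)\exp\sum_{j=1}^nf_z(\X_j)$.
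\begin{enumerate}
 \item[(a)] If $\|f_z\|_2\leq\sigma$ for all $z$, then for $r>0$,
 \[
  \mathbb P\big(|Y-EY|\geq r\big)\leq2\exp\Big(-\frac{r^2}{2e^{2B}n\sigma^2+2Br}\Big)\,.
 \]
 \item[(b)] Suppose that $B\leq1$ and $Ef_z=0$. Let $z\mapsto g_z\in L^2(\P^\ast)$ be measurable, with $\|g_z\|_2\leq B$ and $\|f_z-g_z\|_2\leq\delta B$. Then
 \[
  \Big|EY-E\log\int dQ(z)\,e^{\sqrt n\,W(g_z)}\Big|\leq c\,nB^2(\delta+B)\,.
 \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Y_j$ be defined like $Y$, with the $j$-th datapoint omitted. Then $Y-Y_j=\log\langle e^{f_z(\X_j)}\rangle$, where $\langle\cdot\rangle$ is an average over $z$ with respect to a probability measure that does not depend on $\X_j$. Its absolute value is at most $B$, and also at most $e^B\langle|f_z(\X_j)|\rangle$. The $j$-th increment of the Doob martingale of $Y$ is unchanged if $Y$ is replaced by $Y-Y_j$. So it is bounded by $2B$ and has conditional variance at most $e^{2B}\sigma^2$. Freedman's inequality \cite{Freedman} gives the claim.

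(b) Write $\sqrt n\,W$ as a sum of $n$ independent white noises, and replace the fields $f_z(\X_j)$ by Gaussian fields one at a time. At each step we compare $E\log\langle e^X\rangle$ for two centered fields $X$ that are independent of $\langle\cdot\rangle$. Taylor expansion of $r\mapsto\log\langle e^{rX}\rangle$ gives
\[
 \Big|\log\langle e^X\rangle-\langle X\rangle-\tfrac12\big(\langle X^2\rangle-\langle X\rangle^2\big)\Big|
 \leq2\,\langle|X|^3e^{|X|}\rangle\,\langle e^{|X|}\rangle\,.
\]
For both fields the right side has expectation at most $cB^3$, and the linear term has expectation zero. The expectation of the quadratic term depends only on the covariance function of $X$. The two covariance functions differ by at most $2\delta B^2$. Summing over the $n$ steps completes the proof.
\end{proof}

\subsection{Upper bound}

\noindent\textbf{Step 1: Localization.} This step follows \cite{VZ,Walker}. Let $\mathcal S_n$ be the set of logits within sup distance $\epsilon$ of $R\sqrt M\,\mathbb H_1$, and let $\mathcal T_n=\{z\in\mathcal S_n:H(\P_z,\P^\ast)\leq L\epsilon\}$, where $H(p,p')^2=\int(\sqrt p-\sqrt{p'})^2$. We use the notation $Z_n$ for sets of logits as well. We claim that for every $R_0$ there are $R$ and $L$ such that
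\begin{equation}\label{eq:local}
 Z_n(\mathcal T_n^c)\leq e^{-R_0M}\quad\text{with high probability.}
\end{equation}
By \eqref{eq:entropy} and Borell's inequality, $EZ_n(\mathcal S_n^c)=\Pi(\mathcal S_n^c)\leq e^{-(R_0+1)M}$ for large $R$. Markov's inequality takes care of $\mathcal S_n^c$. By \eqref{eq:entropy}, for each fixed $\Lambda\geq4$ and large $n$,
\begin{equation}\label{eq:pieces}
 \mathcal S_n\text{ splits into at most }\exp\big(c\,(R/\Lambda)^{2\kappa}M\big)\text{ Borel pieces of sup diameter at most }\Lambda\epsilon\,.
\end{equation}
Take $\Lambda=4$, and let $\E$ be a piece that is not contained in $\mathcal T_n$. For large $L$, \eqref{eq:loglip} shows that every mixture of densities from $\E$ is at Hellinger distance at least $L\epsilon/2$ from $\P^\ast$. The ratio $Z_n(\E)/\Pi(\E)$ is a product of $n$ successive predictive densities divided by $\P^\ast$, and each predictive density is such a mixture. Hence $E\sqrt{Z_n(\E)}\leq(1-L^2\epsilon^2/8)^n\leq e^{-L^2M/8}$. Summing over the pieces and using Markov's inequality proves \eqref{eq:local} for large $L$.

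By Lemma~\ref{lem:stable}, the distance from the classifiers in $\mathcal T_n$ to $\I$ tends to zero uniformly. So \eqref{eq:smooth} applies on $\mathcal T_n$. Since $\Delta_z$ is bounded there, $\|\Delta_z\|_2\leq L'\epsilon$ with $L'=cL$.

\medskip\noindent\textbf{Step 2: Reduction to expectations.} Fix $\theta\in\I$ and $\eta>0$. We will find an $r>0$ such that the set $\mathcal U=\{z\in\mathcal T_n:\|\beta-\theta\|<r\}$ satisfies
\begin{equation}\label{eq:ball}
 \log Z_n(\mathcal U)\leq-\big(F(\theta)-3\eta\big)M\quad\text{with high probability.}
\end{equation}
Let $\psi(s)=\log(1+s)$ for $s\geq-1/2$, and continue $\psi$ to the left by its second-order Taylor polynomial at $-1/2$. Then $\psi'$ is Lipschitz and $\log(1+s)\leq\psi(s)\leq s$. Split $\mathcal U$ into pieces as in \eqref{eq:pieces}, and discard those of prior measure zero. For a piece $\E$, put
\begin{equation}
 Y(\E)=\log\int_\E d\Pi(z)\,\exp\sum_j\psi\big(\Delta_z(\X_j)\big)\;\geq\;\log Z_n(\E)\,.
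\end{equation}
By Lemma~\ref{lem:cavity}(a), $Y(\E)\leq EY(\E)+\eta M$ except with probability $2e^{-c_1M}$. The constant $c_1$ depends on $\eta$ and $L'$, but not on $\Lambda$ or $r$. We can therefore fix $\Lambda$ so large that there are at most $\exp(\min(c_1/2,\eta)M)$ pieces. A union bound gives, with high probability,
\begin{equation}\label{eq:union}
 \log Z_n(\mathcal U)\leq\max_\E EY(\E)+2\eta M\,.
\end{equation}

\medskip\noindent\textbf{Step 3: Linearization within a piece.} Fix $z_0\in\E$, and write $h=z-z_0$, $\Delta_0=\Delta_{z_0}$ and $\bar r=r+\sqrt\epsilon$. The constants implied by $O(\cdot)$ may depend on $L'$ and $\Lambda$, but not on $r$, $n$, $\E$ or $z\in\E$. By \eqref{eq:smooth}, $\Delta_z-\Delta_0$ and $Dh$ are $O(\epsilon)$ in sup norm, and
\[
 \|\Delta_z-\Delta_0-Dh\|_2=O(\bar r\epsilon)\,.
\]
Let $u_z=\psi(\Delta_z)-\psi(\Delta_0)$ and $f_z=u_z-Eu_z$. Using $|\psi'(\Delta_0)-1|\leq c|\Delta_0|$, $\|\Delta_0\|_2\leq L'\epsilon$ and $EDh=0$, we get
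\begin{equation}\label{eq:field}
 \|f_z\|_\infty=O(\epsilon)\,,\qquad\|f_z-Dh\|_2=O(\bar r\epsilon)\,.
\end{equation}
The set $S=\{|\Delta_0|\leq\sqrt\epsilon\}$ has complement of probability $O(\epsilon)$, so $\|1_{S^c}Dh\|_2=O(\epsilon^{3/2})$. Since $E\Delta_z=0$ and $\psi(s)\leq s$,
\begin{equation}\label{eq:drift}
\begin{split}
 E\psi(\Delta_z)=E\big[\psi(\Delta_z)-\Delta_z\big]&\leq-\tfrac12\|1_S\Delta_z\|_2^2+O(\epsilon^{5/2})\\
 &=-\tfrac12\|Dh+1_S\Delta_0\|_2^2+O(\bar r\epsilon^2)\,.
\end{split}
\end{equation}
Up to a term that has mean zero and does not depend on $z$, the exponent in $Y(\E)$ is $\sum_jf_z(\X_j)+nE\psi(\Delta_z)$. Apply Lemma~\ref{lem:cavity}(b) with $dQ=e^{nE\psi(\Delta_z)}d\Pi$ on $\E$ and $g_z=Dh$, using \eqref{eq:field}. Then insert \eqref{eq:drift}, and drop the centered term $\sqrt n\,W(Dz_0)$. Together with \eqref{eq:Gmean}, this gives
\begin{equation}
 EY(\E)\leq E\log G(\E,\,1_S\Delta_0-Dz_0)+O(\bar rM)\leq-\big(F(\theta)-o(1)-O(\bar r)\big)M\,.
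\end{equation}
For small $r$, this and \eqref{eq:union} prove \eqref{eq:ball}.

Now let $\E\subset\mathcal B$ be closed. Cover the compact set $\E\cap\I$ by finitely many open balls for which \eqref{eq:ball} holds. The rest of $\E$ is at a positive distance from $\I$, so for large $n$ it contains no classifiers from $\mathcal T_n$. Since $R_0$ in \eqref{eq:local} is arbitrary, the upper bound and the last statement of Theorem~\ref{th:ldp} follow.

\subsection{Lower bound}

It suffices to treat a neighborhood $\OO$ of a point $\theta\in\I^\circ$, or of any point $\theta\in\I$ when \eqref{eq:rough} holds. The remaining points for $C=2$ are covered by the continuity of $F$, because $\I^\circ$ is then dense in $\I$. Fix $\eta>0$. For constants $L$ and $\Lambda$ to be chosen, define the symmetric convex set
\begin{equation}
 \mathcal V=\{h:\|h\|_\infty\leq\Lambda\epsilon\,,\ \|Dh\|_2\leq L\epsilon\}\,.
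\end{equation}

\noindent\textbf{Step 1: Centering.} Let $\delta=\epsilon/\log n$ and $z_0=\log(\theta+\delta)$, entry by entry. Let $K$ be the covariance operator of the prior. Then $\|K^{-1}z_0\|_{L^2}$ is bounded by a constant times the sum of the Sobolev norms of $z_{0,t}$ of order $2s_t+d_t$. If $\theta\in\I^\circ$, these norms are bounded.

For general $\theta\in\I$, each entry $g$ of $\theta$ is smooth and non-negative, so $|\nabla g|^2\leq cg$. Hence each derivative of $g$ of order $k\geq1$, divided by $g+\delta$, is $O(\delta^{-k/2})$. By the chain rule, derivatives of $z_0$ of order $k$ are also $O(\delta^{-k/2})$. Interpolation gives $\|K^{-1}z_0\|_{L^2}\leq c\sum_t\delta^{-s_t-d_t/2}$. Since $M=\epsilon^{-2\kappa/(1-\kappa)}$, this is $o(M/\log n)$ under \eqref{eq:rough}.

In either case, as $\|z_0\|_\infty=O(\log n)$, the Cameron--Martin density $\exp(-\langle K^{-1}z_0,\,h+z_0/2\rangle_{L^2})$ of the shift $z=z_0+h$ is $e^{o(M)}$ uniformly on $2\mathcal V$.

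For large $n$, the classifiers of $z_0+2\mathcal V$ lie in $\OO$. They are within $O(\delta)$ of $\theta^h$ in sup norm. So \eqref{eq:smooth} gives, uniformly in $h\in2\mathcal V$,
\[
 \|\log(1+\Delta_z)-Dh\|_\infty=o(\epsilon)\,,\qquad E\log(1+\Delta_z)=-\tfrac12\|Dh\|_2^2+o(\epsilon^2)\,.
\]
Both parts of Lemma~\ref{lem:cavity} now yield, with high probability,
\begin{equation}\label{eq:lower}
 \log Z_n(\OO)\geq E\log G(2\mathcal V,0)-\eta M\,.
\end{equation}

\noindent\textbf{Step 2: Removing the restriction.} Given $W$, the probability measure $G(\cdot,0)/G(\mathrm{all},0)$ is the law of $h_1+h_2$, where
\[
 h_1=\sum_k\frac{\sigma_kW_k}{1+\sigma_k^2}\,\chi_k\,,\qquad h_2=\sum_k\frac{\zeta_k}{\sqrt{1+\sigma_k^2}}\,\chi_k\,.
\]
Each $h_i$ is a centered Gaussian element whose covariance is dominated by that of the prior. By Anderson's inequality and \eqref{eq:entropy},
\[
 \mathbb P(\|h_i\|_\infty\leq\Lambda\epsilon)\geq\exp\big(-c\,\Lambda^{-2\kappa/(1-\kappa)}M\big)\,.
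\]
Also, $n\|Dh_i\|_2^2$ is a weighted sum of squares of independent standard normals. The weights are at most $1$, and their sum is $O(M)$ by Lemma~\ref{lem:weyl}. We can thus fix $L$, independently of $\Lambda$, so that $\mathbb P(\|Dh_i\|_2>L\epsilon)\leq e^{-M}$. Consequently, for any $\gamma\in(0,1)$ we can choose $\Lambda$ so that $\mathbb P(h_i\in\mathcal V)\geq e^{-\gamma M}$ for $i=1,2$ and large $n$.

By \eqref{eq:G}, \eqref{eq:Gmean} and the lower tail bound for weighted chi-square variables \cite{LM}, we have $\log G(\mathrm{all},0)\geq-(F(\theta)+\eta)M$ except with probability $e^{-c\eta^2M}$. Take $\gamma<c\eta^2$. With probability at least $\frac12e^{-\gamma M}$, this inequality holds and $h_1\in\mathcal V$. On that event,
\[
 \log G(2\mathcal V,0)\geq\log G(\mathrm{all},0)+\log\mathbb P(h_2\in\mathcal V)\geq-\big(F(\theta)+\eta+\gamma\big)M\,.
\]
As a function of $(W_k)$, $\log G(2\mathcal V,0)$ is Lipschitz with constant $2L\sqrt M$. Gaussian concentration therefore gives
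\[
 E\log G(2\mathcal V,0)\geq-\big(F(\theta)+\eta+\gamma\big)M-\sqrt{8L^2M\,(\gamma M+\log2)}\,.
\]
We combine this with \eqref{eq:lower}, and take $\gamma$ and then $\eta$ small. This completes the proof of Theorem~\ref{th:ldp}.

\section{Proof of Theorems \ref{th:collapse} and \ref{th:two}}\label{app:collapse}

Theorem~\ref{th:collapse}(a) follows by applying Theorem~\ref{th:ldp} to the closed set $\OO^c$ and the open set $\mathcal B$. Indeed, if the compact set $\OO^c\cap\I$ is nonempty, the minimum of $F$ over it exceeds $F_\ast$.

\subsection{Two component case $(C=2)$}

A direct calculation from \eqref{eq:pq} gives
\[
 \rho^{(1)}-\theta^{(1)}_x=\frac{\gamma_x\,v}{1+uv}\,,\qquad\rho^{(1)}-\theta^{(1)}_y=\frac{\gamma_y\,u}{1+uv}\,,
\]
where
\begin{equation}
 \gamma_x=\frac{(q+u)(p-u)}{p+q}\,,\qquad\gamma_y=\frac{(1+pv)(1-qv)}{p+q}\,.
\end{equation}
The only possibly nonzero eigenvalue of $\Sigma_t$ is twice the conditional variance of $\rho^{(1)}$. Hence
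\begin{equation}\label{eq:F2}
 F(p,q)=\int dx\,m_x\,\gamma_x^{2\kappa}+\int dy\,m_y\,\gamma_y^{2\kappa}\,,
\end{equation}
where $m_t$ does not depend on $(p,q)$, is positive if $\kappa_t=\kappa$, and is zero otherwise.

If $\kappa_x>\kappa_y$, only the first term is present. It is strictly increasing in $p$ and in $q$, because $1/\gamma_x=1/(q+u)+1/(p-u)$. The unique minimizer is $p=\max u$, $q=-\min u$, which is \eqref{eq:stretch}.

With either $p$ or $q$ held fixed, $\gamma_x$ and $\gamma_y$ are affine functions of $1/(p+q)$, and the slope of $\gamma_x$ is nonzero on an open set of $x$. If $2\kappa<1$, then $F$ is strictly concave in $1/(p+q)$ along every horizontal and vertical segment of the rectangle. Every minimizer is therefore a corner. This proves Theorem~\ref{th:two}.

\subsection{Singularities of the integrand}

In the notation of \eqref{eq:ab},
\begin{equation}\label{eq:Sigma}
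 \Sigma_x=\diag(a)\,R\,\diag(a)\,,\qquad R=\Cov\big[\,b/a^\top b\mid x\,\big]\,.
\end{equation}
These formulas make sense for every invertible $A$. The entries of $b$ are linearly independent functions, so the kernel of $R$ is spanned by $a$. The adjugate of $R$ is thus a positive multiple of $aa^\top$. The matrix $\Sigma_x$ annihilates $\mathbf 1=(1,\dots,1)^\top$. Taking adjugates in \eqref{eq:Sigma} shows that its determinant on $\mathbf 1^\perp$ is $\prod_ia_i^2$ times a smooth positive function. This has two consequences.
\begin{enumerate}
 \item[(i)] Where no $a_i$ vanishes, $\Sigma_x$ is positive definite on $\mathbf 1^\perp$. There $\tr\Sigma_x^\kappa$ is an analytic function of its entries.
 \item[(ii)] Where only $a_1$ vanishes, $\Sigma_x$ has a simple zero eigenvalue on $\mathbf 1^\perp$. Near such a point this eigenvalue is $a_1^2$ times a smooth positive function, and so
 \begin{equation}\label{eq:sing}
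  \tr\Sigma_x^\kappa=|a_1|^{2\kappa}g_1+g_2\,,\qquad g_1,g_2\text{ smooth}\,,\quad g_1>0\,.
 \end{equation}
\end{enumerate}
The same statements hold for $\Sigma_y$, with $a$ and $b$ exchanged.

\subsection{The set $\I_\ast$ is negligible}

By (i) and the compactness of the sample spaces, $F$ is real analytic on the open set of matrices with $a,b>0$. The set $\I\setminus\I^\circ$ is negligible, and $\I_\ast\cap\I^\circ$ lies in the level set $F=F_\ast$. It thus suffices to show that $F$ is not constant on any connected component of that open set.

Start from any $A$ in it, and add $r$ times row $j$ to row $1$. This replaces $a_1$ by $a_1+ra_j$ and $b_j$ by $b_j-rb_1$, and leaves the other entries of $a$ and $b$ unchanged.

\medskip\noindent\textbf{The case $\kappa\neq1/2$.} Take $j=2$, and let $r$ decrease from $0$ to $r_0=-\min(a_1/a_2)$. For $r>r_0$ the matrix stays in the same component. At $r=r_0$ the function $\ell=a_1+ra_2$ acquires a zero $x_0$, while all other entries of $a$ and $b$ remain positive. By (i), the $y$ term of $F$ is smooth across $r_0$.

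Where $\ell$ is small, \eqref{eq:sing} shows that the $k$-th derivative of $\tr\Sigma_x^\kappa$ with respect to $r$ is
\[
 2\kappa(2\kappa-1)\cdots(2\kappa-k+1)\,a_2^k\,g_1\,\ell^{2\kappa-k}\big(1+O(\ell)\big)+O(1)\,.
\]
Elsewhere it is bounded. The prefactor is nonzero, since $2\kappa$ is not an integer. Moreover, $\ell$ is at most a constant times $r-r_0+\mathrm{dist}(x,x_0)$. For $k=d_x+2$, the integral of $\ell^{2\kappa-k}$ therefore diverges as $r\downarrow r_0$. So the $k$-th derivative of $F$ is unbounded along the segment, and $F$ is not constant.

\medskip\noindent\textbf{The case $\kappa=1/2$.} For $C=2$, \eqref{eq:F2} shows that $(p+q)F$ is a polynomial in which the linear terms in $p$ and $q$ have opposite coefficients. Since $F>0$ on $\I^\circ$, it cannot be constant on an open set.

Let $C\geq3$. The row operation moves the amount $r(a_j/a_1)\rho^{(1)}$ from $\rho^{(j)}$ to $\rho^{(1)}$, so $\rho$ is affine in $r$. The quantity $\tr\Sigma_t^{1/2}$ is the nuclear norm of the linear map $\xi\mapsto\xi^\top(\rho-E[\rho\mid t])$ into $L^2$ of the conditional distribution. It is therefore convex in $r$. If $F$ were constant near $A$, then $\tr\Sigma_x^{1/2}$ would be affine in $r$ near $0$ for every $x$.

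Fix $x$, let $S=\Sigma_x^{1/2}$ at $r=0$, and let $e_i$ be the standard basis vectors. At parameter $r$, the quantity $\tr\Sigma_x^{1/2}$ is the nuclear norm of
\[
 X_r=S\big[I+r\,(a_j/a_1)\,e_1(e_1-e_j)^\top\big]\,.
\]
This norm is at least $\tr X_r$, with equality at $r=0$. If it is affine, equality holds for all small $r$, which forces $X_r$ to be symmetric. Hence $Se_1$ is a multiple of $e_1-e_j$. Using both $j=2$ and $j=3$ gives $Se_1=0$, which contradicts (i). This proves Theorem~\ref{th:collapse}(b).

\subsection{Generic uniqueness}

Under the hypotheses of Theorem~\ref{th:collapse}(c) we have $\J=\I$. Put $m=\nu_x^\kappa$, and write
\[
 F(\theta)=\int dx\,m\,\Gamma_\theta+F_y(\theta)\,,
\]
where $\Gamma_\theta$ is a fixed positive function times $\tr\Sigma_x^\kappa$, and $F_y$ does not depend on $m$.

We use Mazur's argument for the generic differentiability of concave functions. For a smooth function $\chi$ and an integer $k$, consider the set of $m$ for which $\int\chi\,\Gamma_\theta$ varies by less than $1/k$ over the minimizers $\theta$. This set is open, because $\I$ is compact. It is also dense. Indeed, the minimum of $F$ is concave along the line $m+r\chi$, and wherever it is differentiable in $r$, the derivative equals $\int\chi\,\Gamma_\theta$ for every minimizer. Intersecting over all $k$ and a countable dense family of $\chi$ gives a dense $G_\delta$ set of amplitudes for which all minimizers have the same $\Gamma_\theta$.

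It remains to show that $\Gamma_\theta$ determines $\theta$ up to permutation. For $C=2$ it determines $\gamma_x$. This is a quadratic polynomial in $u$, known on an interval, and its roots are $p$ and $-q$.

For $C\geq3$, note that $\Sigma_x$ depends on $x$ only through $\xi=\alpha_x(x)$. Setting $a=A\xi$ in \eqref{eq:Sigma}, with the covariance taken under the density $(a^\top b)\,\P^\ast_y$, extends it analytically to
\[
 U=\big\{\xi:\mathbf 1^\top\xi=1\,,\ \xi^\top\diag(w^\ast)^{-1}\alpha_y(y)>0\text{ for all }y\big\}\,.
\]
Statements (i) and (ii) remain valid on $U$. For a matrix $A$ that represents an element of $\I$, let $T_A=\{\xi:\mathbf 1^\top\xi=1,\ A\xi>0\}$. This open simplex lies in $U$ and contains the interior of $\alpha_x(\Omega_x)$. By (i), $\tr\Sigma_x^\kappa$ is analytic on $T_A$.

If $A$ and $A'$ give the same $\Gamma_\theta$, their functions $\tr\Sigma_x^\kappa$ agree on an open set, and hence on the convex set $T_A\cap T_{A'}$. Suppose that $T_{A'}\not\subset T_A$. Then $T_{A'}$ contains a point in the relative interior of a facet of $T_A$. The function for $A'$ is smooth at that point. By \eqref{eq:sing} and $\kappa\neq1/2$, the function for $A$ has an unbounded derivative as the point is approached from within $T_A$. This is a contradiction, so by symmetry $T_A=T_{A'}$. The rows of $A$ and $A'$ therefore agree up to order and positive scaling. This completes the proof of Theorem~\ref{th:collapse}.

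\begin{thebibliography}{99}
\bibitem{MS} K.~T. Matchev, P. Shyamsundar, InClass nets: Independent classifier networks for nonparametric estimation of conditional independence mixture models and unsupervised classification, arXiv:2009.00131 (2020).
\bibitem{AMR} E.~S. Allman, C. Matias, J.~A. Rhodes, Identifiability of parameters in latent structure models with many observed variables, Ann. Statist. 37 (2009).
\bibitem{HZ} P. Hall, X.-H. Zhou, Nonparametric estimation of component distributions in a multivariate mixture, Ann. Statist. 31 (2003).
\bibitem{Neal} R.~M. Neal, Bayesian Learning for Neural Networks, Springer, 1996.
\bibitem{Hanin} B. Hanin, Random neural networks in the infinite width limit as Gaussian processes, Ann. Appl. Probab. 33 (2023).
\bibitem{Poirier} D.~J. Poirier, Revising beliefs in nonidentified models, Econometric Theory 14 (1998).
\bibitem{Gustafson} P. Gustafson, Bayesian Inference for Partially Identified Models, CRC Press, 2015.
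\bibitem{MoonS} H.~R. Moon, F. Schorfheide, Bayesian and frequentist inference in partially identified models, Econometrica 80 (2012).
\bibitem{GK} R. Giacomini, T. Kitagawa, Robust Bayesian inference for set-identified models, Econometrica 89 (2021).
\bibitem{KT} B. Kline, E. Tamer, Bayesian inference in a class of partially identified models, Quant. Econ. 7 (2016).
\bibitem{TW} E. Tamer, C.~D. Walker, Nonparametric Bayesian inference for partially identified discrete response models, arXiv:2608.25814 (2026).
\bibitem{FS} J.-P. Florens, A. Simoni, Revisiting identification concepts in Bayesian analysis, arXiv:2110.09954 (2021).
\bibitem{Linero} A.~R. Linero, In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior, J. Amer. Statist. Assoc. 119 (2024).
\bibitem{Dhir} A. Dhir, S. Power, M. van der Wilk, Bivariate causal discovery using Bayesian model selection, ICML (2024).
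\bibitem{MacKay} D.~J.~C. MacKay, Bayesian interpolation, Neural Comput. 4 (1992).
\bibitem{CB} B.~S. Clarke, A.~R. Barron, Information-theoretic asymptotics of Bayes methods, IEEE Trans. Inform. Theory 36 (1990).
\bibitem{SKF} M.~W. Seeger, S.~M. Kakade, D.~P. Foster, Information consistency of nonparametric Gaussian process methods, IEEE Trans. Inform. Theory 54 (2008).
\bibitem{VZ} A.~W. van der Vaart, J.~H. van Zanten, Rates of contraction of posterior distributions based on Gaussian process priors, Ann. Statist. 36 (2008).
\bibitem{BB} A. Bietti, F. Bach, Deep equals shallow for ReLU networks in kernel regimes, ICLR (2021), arXiv:2009.14397.
\bibitem{CHT} V. Chernozhukov, H. Hong, E. Tamer, Estimation and confidence regions for parameter sets in econometric models, Econometrica 75 (2007).
\bibitem{Bogachev} V.~I. Bogachev, Gaussian Measures, American Mathematical Society, 1998.
\bibitem{ET} D.~E. Edmunds, H. Triebel, Function Spaces, Entropy Numbers, Differential Operators, Cambridge University Press, 1996.
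\bibitem{LL} W.~V. Li, W. Linde, Approximation, metric entropy and small ball estimates for Gaussian measures, Ann. Probab. 27 (1999).
\bibitem{BS} M.~Sh. Birman, M.~Z. Solomyak, Asymptotic behavior of the spectrum of pseudodifferential operators with anisotropically homogeneous symbols, Vestnik Leningrad. Univ. (1977).
\bibitem{Ponge} R. Ponge, Connes' integration and Weyl's laws, arXiv:2107.01242 (2021).
\bibitem{CH} P. Carmona, Y. Hu, Universality in Sherrington--Kirkpatrick's spin glass model, Ann. Inst. H. Poincar\'e Probab. Statist. 42 (2006).
\bibitem{Freedman} D.~A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975).
\bibitem{Walker} S. Walker, New approaches to Bayesian consistency, Ann. Statist. 32 (2004).
\bibitem{LM} B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000).
\end{thebibliography}

\end{document}
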